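# The Average Case Complexity of Dynamic Programming with Finite Action Sets and Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rust (1997) asked whether the curse of dimensionality for discrete decision processes can be broken on average, and conjectured that low discrepancy points would improve on his random Bellman operator. This paper studies both questions for discounted problems in which utilities and log transition densities are drawn from a Gaussian prior with bounded mean and variance. Densities are taken relative to a known baseline, such as the uniform law or any number of independent stable Gaussian autoregressions. The state may also contain an arbitrary exogenous process with a known law. We prove that $O(\epsilon^{-2})$ deterministic function evaluations determine the value of a given state with root mean square error $\epsilon$. The constant is polynomial in $1/(1-\beta)$ and independent of the dimension and smoothness of the prior. With a uniform baseline and no exogenous process the arithmetic cost is polynomial as well. In that case, under the $r$-folded Wiener sheet prior in any fixed dimension, the number of evaluations needed is $[(1-\beta)\epsilon]^{-1/(r+1)}$ up to logarithms. We also show that, with Wiener sheet utilities and uniform transitions, no choice of points in Rust's operator improves the Monte Carlo convergence exponent by more than $3/(4d)$. Finally, we exhibit models with exogenous variables that need polynomially many evaluations on average, but exponentially many in the worst case even with randomization.

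**Keywords:** dynamic programming, curse of dimensionality, average case complexity, Gaussian priors, low discrepancy points, hypercontractivity

## 1. Introduction

This paper asks how much one must know about a typical dynamic programming problem in order to solve it. A *discrete decision process* (DDP) describes an agent who observes a state $s$, picks an action $a$ from a finite set $A$, receives utility $u(s,a)$, and moves to a new state according to a transition density $p$. Utility is discounted by $\beta\in(0,1)$, and we write $H=1/(1-\beta)$. The object to be computed is the optimal value $V(s_0)$ of a given state. An algorithm learns about the problem by evaluating $u$ and $p$ at finitely many points.

In the worst case over Lipschitz problems, a deterministic algorithm needs a number of evaluations that is exponential in the dimension $d$ of the state (Chow and Tsitsiklis (1989)). Rust (1997) showed that randomization removes this curse when $u$ and $p$ obey suitable uniform bounds. His *random Bellman operator* replaces the state space by $N$ random points, and its error is of order $N^{-1/2}$. He closed with a question and a conjecture. The question was whether the curse can be broken on average with respect to a prior over $(u,p)$. He noted that the standard prior, the folded Wiener sheet, does not produce probability densities. The conjecture was that low discrepancy points could substantially outperform random ones, as they do for integration (Woźniakowski (1991)).

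The subsequent complexity results that we know of concern the worst case. Rust, Traub and Woźniakowski (2002) obtained deterministic tractability when successive variables are of declining importance. Bray (2022) showed that Rust's polynomial bound requires almost all state variables to behave nearly like independent uniform draws. Without density bounds, the simulation methods of Kearns, Mansour and Ng (2002) and Beck et al. (2023) are free of $d$, but their exponents grow with $H$. Belomestny (2026a) proved that exponential growth in $\min(d,H)$ is unavoidable for nonexpansive transitions. Belomestny (2026b) obtained the rate $\epsilon^{-2+o(1)}$ for fixed $d$ and $\beta$ when transitions are continuous in total variation.

A limited average case result follows from Rust's theorem by Fubini's theorem: if the prior is concentrated on his Lipschitz class, some realization of the random grid works on average. This argument excludes the Wiener sheet and inherits Bray's restriction. It also cannot improve on the worst case cost of randomization.

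We place a Gaussian prior on $u$ and on the unnormalized logarithm of $p$, following the logistic Gaussian construction of Leonard (1978) and Lenk (1988). The density $p$ is taken relative to a known baseline that satisfies a hypercontractive inequality, and the state may include exogenous variables with a known law. Thus every state variable can be persistent. Apart from a qualitative convergence condition, we require only that the mean and variance of the prior be bounded. Let $comp^{avg}(\epsilon)$ be the number of evaluations that a deterministic algorithm needs for root mean square error $\epsilon$. Our main result is

$$comp^{avg}(\epsilon)=O(H^4/\epsilon^2),\qquad\text{and}\qquad comp^{avg}(\epsilon)=O(H^2/\epsilon^2)\ \text{ for a uniform baseline.}\tag{1.1}$$

The constants depend neither on the dimension nor on the correlation structure of the prior. In Rust's setting, with a uniform baseline and no exogenous variables, the number of arithmetic operations is also polynomial. This answers his question affirmatively.

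The proof gives a sharper bound in terms of the eigenvalues of the prior, and this bound is $o(\epsilon^{-2})$ for every fixed prior. In Rust's setting with the $r$-folded Wiener sheet prior, $\beta\ge 1/2$ and $d$ fixed, we match it with a lower bound:

$$comp^{avg}(\epsilon)=(H/\epsilon)^{1/(r+1)+o(1)}.\tag{1.2}$$

This is the exponent for computing a single integral (Woźniakowski (1991), Paskov (1993)).

Low discrepancy points in Rust's operator do not attain this rate when $d\ge2$. With two actions, Wiener sheet utilities and uniform transitions, every choice of $N$ points and weights has error at least a constant times

$$N^{-1/2-3/(4d)}.\tag{1.3}$$

Finally, (1.1) is not a derandomized worst case bound. We construct models with $\ell$ exogenous variables in which randomized algorithms need $2^\ell$ evaluations in the worst case, while (1.1) is polynomial in $\ell$.

The algorithm behind (1.1) observes the model at fixed points, fills in the remainder with a draw from the posterior, and solves the completed model. Solving a posterior draw is a familiar device in reinforcement learning (Strens (2000)). Our analysis combines the Gaussian rotation argument of Maurey and Pisier (Pisier (1986)) with the sampling theorem of Dolbeault, Krieg and Ullrich (2023). It extends to Bellman's equation the gain of $n^{-1/2}$ that integration enjoys over function approximation (Wasilkowski (1994)). The new ingredient is a dimension-free bound on the sensitivity of $V(s_0)$ to the model. This bound is not automatic, since the optimal rule depends on the realized model and may seek out its most extreme states.

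Section 2 defines the problems and priors. Section 3 derives the error bound, and Section 4 states the complexity results. Section 5 lists what remains open. Proofs are collected in the appendix.

## 2. Bellman Operators and Gaussian Priors

**Definition 2.1:** *A **discrete decision process** is specified by:*

- *a state $s=(x,z)$ in $S=X\times Z$, where $X\subset R^d$ and $Z$ are Borel spaces;*
- *a finite action set $A$ and a discount factor $\beta\in(0,1)$;*
- *a baseline Markov kernel $\lambda(dy|x)$ on $X$ and an exogenous Markov kernel $q(dz'|z)$ on $Z$;*
- *a bounded utility $u(s,a)$ and a probability density $p(y|s,a)$ with respect to $\lambda(dy|x)$.*

*Given $(s,a)$, the two components of the next state are independent, with laws $p(y|s,a)\lambda(dy|x)$ and $q(dz'|z)$.*

The value function $V$ is the unique bounded fixed point of the Bellman operator

$$\Gamma(V)(s)=\max_{a\in A}\Big[u(s,a)+\beta\iint V(y,z')\,p(y|s,a)\,\lambda(dy|x)\,q(dz'|z)\Big].\tag{2.1}$$

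Let $\alpha(s)$ be the first maximizing action in a fixed ordering of $A$. We speak of the *uniform case* when $X=[0,1]^d$ and $\lambda$ is Lebesgue measure. We speak of *Rust's case* when, in addition, $Z$ is a single point.

No condition is imposed on $q$. For the baseline we assume the following, where $\|\cdot\|_j$ is the $L^j$ norm.

**(A1)** *There is $b\in[1,4)$ such that the chain with kernel $\lambda$, started at any point, satisfies*
$$\|E\{h(x_t)\,|\,x_{t+1}\}\|_4\le\|h(x_t)\|_b\qquad\text{for all } t\ge0 \text{ and } h\ge0.$$

In the uniform case (A1) holds with $b=1$. It also holds when the coordinates are independent Gaussian first order autoregressions with coefficients at most $\rho<1$ in absolute value. From a fixed starting point the variance of each coordinate increases with $t$, so consecutive values have correlation at most $\rho$ in absolute value. The inequality of Nelson (1973) then gives $b=1+3\rho^2$ in every dimension.

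The unknown parts of the model are $u$ and $p$. Let $\mathcal T$ be the disjoint union of $S\times A$ and $S\times A\times X$. We call its elements *sites*. A bounded measurable function $G$ on $\mathcal T$ defines a DDP by

$$u(s,a)=G(s,a),\qquad p(y|s,a)=\frac{\exp G(s,a,y)}{\int\exp G(s,a,y')\,\lambda(dy'|x)}.\tag{2.2}$$

We fix $s_0$ and write $F(G)=V(s_0)$.

**Definition 2.2:** *A **Gaussian prior** is the law of a field $G=m+\sum_k\xi_kg_k$ that satisfies (A2) and (A3). Here the $\xi_k$ are independent standard normal variables, and $m,g_1,g_2,\dots$ are bounded measurable functions on $\mathcal T$.*

**(A2)** *The series converges uniformly with probability one. There is a point $x_*\in X$ with $g_k(s,a,x_*)=0$ for all $k,s,a$.*

**(A3)** *There are $K\ge1$ and $\sigma\ge0$ such that, at all sites,*
$$|m(s,a)|\le K,\qquad |m(s,a,y)|\le\log K,\qquad \operatorname{var}G(\tau)\le\sigma^2.$$

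Every continuous Gaussian field on a compact metric space has a uniformly convergent expansion. None of our bounds involves the size of $\sup|G|$.[1] The second part of (A2) is a normalization: subtracting $g_k(s,a,x_*)$ leaves $p$ unchanged and at most doubles $\sigma$. It ensures that $G(s,a,y)$ can be recovered from the two evaluations $p(y|s,a)$ and $p(x_*|s,a)$.

**Definition 2.3:** *An algorithm with $n$ evaluations observes $u$ or $p$ at $n$ points, possibly chosen adaptively, and returns a number $\hat F$. Let $e(n)$ be the infimum of $\|\hat F-F(G)\|_2$ over deterministic algorithms with $n$ evaluations. The **average case complexity** $comp^{avg}(\epsilon)$ is the least $n$ for which some such algorithm has error at most $\epsilon$.*

As usual in information-based complexity (Traub, Wasilkowski and Woźniakowski (1988)), the algorithm may depend on the prior and on $\lambda,q,\beta,s_0$. Arithmetic operations are counted separately, in Theorem 4.2.

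> [1] The first part of (A2) places $G$ in a separable space of bounded functions. Since $V(s)$ is continuous in $G$ and measurable in $s$, both $V$ and $\alpha$ are jointly measurable.

## 3. Posterior Bellman Operators

This section bounds the sensitivity of $F$ to $G$. It then shows that a small set of observations leaves little uncertainty about $F(G)$.

### 3.1 Preliminary Definitions and Inequalities

Put
$$\kappa=2K|A|e^{\sigma^2}.$$
Let $H_*=H$ in the uniform case and $H_*=H^2$ otherwise. The letter $c$ denotes constants that depend only on $b$ and may change from line to line.

**Definition 3.1:** *A family of random variables is **moderate** if, for each $j\ge1$, all its members satisfy $\|Y\|_j\le\kappa^{c(j)}$, where $c(j)$ depends only on $j$ and $b$.*

Sums and products of a fixed number of moderate variables are moderate. So are their maxima over $A$, their conditional expectations, and their averages under probability measures that do not depend on $G$. By (A3), the variables $u(s,a)$ and $e^{\pm G(s,a,y)}$ are moderate. Jensen's inequality gives $(\int e^{G}d\lambda)^{-1}\le\int e^{-G}d\lambda$. Hence $p(y|s,a)$ and $1/p(y|s,a)$ are moderate too.

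These statements concern fixed sites. The first lemma transfers them to the states that an optimizing agent visits.

**Lemma 3.1:** *Fix $x_0$ and an exogenous path $(z_0,z_1,\dots)$, and let the agent follow $\alpha$. Given $G$, let $f_t$ be the density of $x_t$ with respect to its baseline law $\lambda_t$. Then*
$$E\int f_t^4\,d\lambda_t\le\kappa^c\qquad\text{for all }t\ge0.\tag{3.1}$$
*Consequently, if $\{Y(x):x\in X\}$ is a moderate family of functions of $G$, then $\{Y(x_t)\}$ is moderate.*

The gain from reaching $y$, relative to an average successor, is

$$D(s,a,y)=\iint[V(y,z')-V(y',z')]\,p(y'|s,a)\,\lambda(dy'|x)\,q(dz'|z).\tag{3.2}$$

**Lemma 3.2:** *The variables $V(s)/H$ and $D(s,a,y)/H$ are moderate. In the uniform case $D(s,a,y)$ itself is moderate.*

Let $\nu_t$ be the law of $s_t$ when the state starts at $s_0$ and follows the known kernels $\lambda$ and $q$. Put $\nu=(1-\beta)\sum_t\beta^t\nu_t$. Define a measure $\mu$ on $\mathcal T$, of total mass $2|A|$, by

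$$\int h\,d\mu=\sum_{a\in A}\int\Big[h(s,a)+\int h(s,a,y)\,\lambda(dy|x)\Big]\nu(ds).\tag{3.3}$$

This measure does not depend on $G$. Let $f$ be the density with respect to $\nu$ of the discounted occupation law $(1-\beta)\sum_t\beta^t\Pr\{s_t\in\cdot\,|\,G\}$ under $\alpha$. Define

$$\psi_G(s,a)=Hf(s)\,I\{a=\alpha(s)\},\qquad \psi_G(s,a,y)=\beta\,\psi_G(s,a)\,p(y|s,a)\,D(s,a,y).\tag{3.4}$$

**Lemma 3.3:** *Let $\theta\mapsto G_\theta$ be a path of bounded measurable functions on a compact interval, continuously differentiable in the supremum norm. Then $F(G_\theta)$ is Lipschitz in $\theta$, and for almost every $\theta$,*
$$\frac{d}{d\theta}F(G_\theta)=\int\psi_{G_\theta}\dot G_\theta\,d\mu.\tag{3.5}$$
*Under the prior,*
$$E\int\psi_G^2\,d\mu\le\kappa^cH_*^2.\tag{3.6}$$

### 3.2 Error Bounds for Posterior Bellman Operators

Write $g(\tau)=(g_1(\tau),g_2(\tau),\dots)\in\ell^2$. The functions $\langle v,g(\cdot)\rangle$, $v\in\ell^2$, form the reproducing kernel Hilbert space $\mathcal H$ of the prior. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the covariance operator of $G$ on $L^2(\mu)$. Their sum is at most $2|A|\sigma^2$, so

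$$\delta_n\equiv\Big(\frac1n\sum_{k>n}\gamma_k\Big)^{1/2}\le\sigma\sqrt{\frac{2|A|}{n}}.\tag{3.7}$$

We use Theorem 1 of Dolbeault, Krieg and Ullrich (2023). It applies to every separable reproducing kernel Hilbert space whose kernel has finite trace.

**Sampling Theorem:** *There is a universal integer $c_0$ with the following property. For each $n\ge1$ and $\eta>\delta_n$ there are sites $\tau_1,\dots,\tau_{c_0n}$ and functions $\phi_i\in L^2(\mu)$ such that*
$$\Big\|h-\sum_ih(\tau_i)\phi_i\Big\|_{L^2(\mu)}\le\eta\,\|h\|_{\mathcal H}\qquad\text{for all }h\in\mathcal H.\tag{3.8}$$

Let $\hat G$ be the conditional mean of $G$ given its values at these sites. It is an affine function of those values. The residual $R=G-\hat G$ is independent of $\hat G$.

**Definition 3.2:** *Let $R'$ be a copy of $R$ that is independent of $G$, and put $\tilde G=\hat G+R'$. The **posterior Bellman operator** is the operator (2.1) for the DDP defined by $\tilde G$.*

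Its fixed point, evaluated at $s_0$, is $F(\tilde G)$. The field $\tilde G$ has the prior law, and it need not be close to $G$. Nevertheless the two values are close.

**Theorem 3.1:** *Under (A1)–(A3), for sites satisfying (3.8),*
$$\|F(\tilde G)-F(G)\|_2\le\kappa^cH_*\,\eta.\tag{3.9}$$

## 4. Complexity Bounds

### 4.1 Upper Bounds

Fixing a suitable realization of $R'$ turns Theorem 3.1 into a deterministic algorithm.

**Theorem 4.1:** *Under (A1)–(A3), for every $n\ge1$,*
$$e(2c_0n)\le\kappa^cH_*\,\delta_n.\tag{4.1}$$
*Nonadaptive evaluations suffice. In particular, for $0<\epsilon\le1$,*
$$comp^{avg}(\epsilon)\le\kappa^c\,(H_*/\epsilon)^2,\tag{4.2}$$
*whatever the dimensions of $x$ and $z$. With the prior and the known parts of the model held fixed, $comp^{avg}(\epsilon)=o(\epsilon^{-2})$.*

In Rust's case the completed model can be solved efficiently. Take points $x_1,\dots,x_N$ and put $x_0=s_0$. The algorithm has three steps.

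1. Observe $G$ at $\tau_1,\dots,\tau_{c_0n}$.
2. Compute $\tilde G(x_i,a)$ and $\tilde G(x_i,a,x_j)$ for $0\le i\le N$, $1\le j\le N$ and $a\in A$.
3. Run successive approximations on $\{x_0,\dots,x_N\}$, with utilities $\tilde G(x_i,a)$ and transition probabilities proportional to $\exp\tilde G(x_i,a,x_j)$.

Step 3 applies Rust's normalized operator to the completed model. His error bound does not cover this model, so we prove a separate one.

**Theorem 4.2:** *Consider Rust's case under (A2) and (A3), and let $0<\epsilon\le1$. Let $n$ be the least positive integer for which the right side of (4.1) is below $\epsilon/3$. For a suitable fixed choice of $R'$ and of the grid, the algorithm has error at most $\epsilon$. It uses at most $2c_0n$ evaluations and at most $\kappa^c(H/\epsilon)^7$ operations on real numbers, counting comparisons, exponentials and logarithms.*

The coefficients in step 2 do not depend on the realized problem and are treated as precomputed. We have not tried to optimize the exponent 7.

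### 4.2 Lower Bounds and the Wiener Sheet Prior

**Lemma 4.1:** *Consider Rust's case. Suppose that the fields $u(\cdot,a)$ are independent copies of a centered Gaussian field with reproducing kernel Hilbert space $\mathcal H_u$, and that they are independent of $p$. Suppose that for any $n$ points there is a function $\phi\ge0$ that vanishes at those points, has unit norm in $\mathcal H_u$, and satisfies $\int\phi\,d\lambda\ge\Delta$. Then*
$$e(n)\ge\beta H\,|A|^{-1/2}\,\|\inf p\|_2\;\Delta.\tag{4.3}$$

For example, let $p\equiv1$ and let each $u(\cdot,a)$ take independent standard normal values on $2n$ cells of equal volume. Taking $\phi=n^{-1/2}$ on $n$ unobserved cells gives $e(n)\ge\beta H/(2\sqrt{|A|n})$. Thus, in the uniform case, the order $(H/\epsilon)^2$ in (4.2) cannot be improved uniformly over priors.

For an integer $r\ge0$, the *$r$-folded Wiener sheet* on a unit cube is

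$$W(x)=\int\prod_i\frac{(x^i-y^i)_+^r}{r!}\,B(dy),\tag{4.4}$$

where $B$ is white noise and superscripts $i$ denote coordinates. The ordinary Wiener sheet is the case $r=0$. Under the *$r$-folded Wiener sheet prior*, the fields $G(\cdot,a)$ and $G(\cdot,a,\cdot)$, $a\in A$, are independent sheets in $d$ and $2d$ variables. Assumptions (A2) and (A3) hold with $x_*=0$ and $K=\sigma=1$.

**Theorem 4.3:** *Consider Rust's case with the $r$-folded Wiener sheet prior and $\beta\ge1/2$. There are positive constants $C_1,C_2$, depending only on $d$, $r$ and $|A|$, such that for all $n\ge2$,*
$$C_1\frac{H}{n^{r+1}}\le e(n)\le C_2\frac{H(\log n)^{(2d-1)(r+1)}}{n^{r+1}}.\tag{4.5}$$
*The same bounds hold if $u$ has this prior and $p\equiv1$.*

### 4.3 Low Discrepancy Points

Rust's proposal was to insert deterministic points directly into his operator. We examine it when $p\equiv1$, where normalization of the density plays no role. We allow any fixed points $x_j$ and any real weights $w_j$ that sum to one:

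$$\Gamma_N(V)(x)=\max_{a\in A}\Big[u(x,a)+\beta\sum_{j=1}^Nw_jV(x_j)\Big].\tag{4.6}$$

This operator has a unique fixed point $V_N$.

Suppose there are two actions, and that $u(\cdot,1)$ and $u(\cdot,2)$ are independent copies of a centered Gaussian field. Let $v(x)$ be its standard deviation, assumed bounded, and let $\rho(x,y)$ be its correlation. Assume that $\bar v=\int v\,d\lambda>0$, and put

$$J_k=\bar v^{-2}\iint v(x)v(y)\,\rho(x,y)^{2k}\,dx\,dy.\tag{4.7}$$

**Theorem 4.4:** *In this setting, let $L$ be a positive integer with $J_L\le1/(16N)$. For every choice of points and weights,*
$$\|V_N(s_0)-V(s_0)\|_2\ge\frac{\beta H\bar v}{25\,N^{1/2}L^{3/4}}.\tag{4.8}$$

**Corollary:** *For $r$-folded Wiener sheet utilities there is $C>0$, depending only on $d$ and $r$, such that the error is at least*
$$C\beta H\,N^{-1/2-3/(4d)}\quad\text{if }r=0,\qquad\quad C\beta H\,N^{-1/2-3/(2d)}\quad\text{if }r\ge1.\tag{4.9}$$

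For every $d\ge2$ these rates are slower than (4.5), and they approach the Monte Carlo rate as $d$ grows, however large $r$ is. The cause is the kink created by the maximum. With one action the problem is integration, for which shifted Hammersley points give the rate $N^{-1}$ up to logarithms when $r=0$. The exponent $1/2+3/(2d)$ also occurs in the lower bound of Bourgain, Lindenstrauss and Milman (1989), which concerns quadrature of absolute values of linear functions on a sphere. Our proof uses an inequality of Vybíral (2020).

### 4.4 Comparison with Randomization

**Theorem 4.5:** *Let $\ell\ge1$ and $\beta=1-1/(2\ell)$. There is a model in the uniform case with $d=1$, with $\ell$ exogenous variables and at most $16\ell$ actions, whose density is known and satisfies $(16\ell)^{-2}\le p\le(16\ell)^2$, such that:*

*(i) every randomized algorithm that makes fewer than $2^\ell$ evaluations has root mean square error above $1/6$ for some utility with values in $\{0,1\}$;*

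*(ii) for every Gaussian prior on $u$ with mean and variance bounded by one in absolute value, and every $\epsilon\in(0,1]$, we have $comp^{avg}(\epsilon)\le(2\ell)^c/\epsilon^2$.*

The construction applies the secret sharing scheme of Shamir (1979) along a tree, an idea used by Mossel and Peres (2003). The agent plays the role of the prover in the protocol of Lund et al. (1992). Part (i) is proved by exhibiting a hard prior on bounded utilities. It therefore also shows that Gaussianity cannot simply be dropped from Theorem 4.1.

## 5. Extensions and Conjectures

Under Gaussian priors, the information needed to value a state does not grow with the dimension. Four limitations of this conclusion should be stated.

First, polynomial arithmetic cost is proved only in Rust's case. With a persistent baseline or exogenous variables, our bounds count evaluations, and the completed model may still be hard to solve. Even in Rust's case, we do not know whether the arithmetic can be reduced to the order in (1.2).

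Second, the baseline and the exogenous law must be known. Since $\kappa$ contains $e^{\sigma^2}$, a bound that is polynomial in $d$ requires $\sigma^2=O(\log d)$. The state variables may all be persistent, but the unknown departure from the baseline is limited.

Third, the sites are shown to exist but are not given explicitly, and they may depend on $s_0$. Our errors are measured at a given state, whereas Rust bounded the error uniformly over states.

Fourth, Theorem 4.4 concerns convergence rates for the unsmoothed maximum with $p\equiv1$. It leaves room for useful gains from low discrepancy points at practical sample sizes. We conjecture that (4.9) persists when $p$ is also drawn from the Wiener sheet prior. We also conjecture that extreme value taste shocks, which remove the kink, restore the rate $N^{-1+o(1)}$ when $r=0$.

## 6. Appendix: Proofs of Propositions

**Proof of Lemma 3.1:** For the moment hold $G$ fixed, and take expectations $E_0$ and norms under the baseline chain. Put $\bar p_t=\max_ap(x_{t+1}|x_t,z_t,a)$. Then $f_0=1$ and
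$$f_{t+1}(x_{t+1})\le E_0\{f_t(x_t)\,\bar p_t\,|\,x_{t+1}\}.$$
Choose $w>1$ with $wb<4$, and let $w'$ be its conjugate exponent. Apply Hölder's inequality, first conditionally and then unconditionally, and use (A1):

$$\|f_{t+1}\|_4\le\big\|E_0\{f_t^w|x_{t+1}\}\big\|_4^{1/w}\,\big\|E_0\{\bar p_t^{\,w'}|x_{t+1}\}\big\|_4^{1/w'}\le\|f_t\|_{wb}\,\|\bar p_t\|_{4w'}.\tag{6.1}$$

Since $\|f_t\|_1=1$ and $1<wb<4$, interpolation gives $\|f_t\|_{wb}\le\|f_t\|_4^\theta$, where $\theta\in(0,1)$ depends only on $b$.

Now let $G$ be random. The variables $Y_t=\|\bar p_t\|_{4w'}$ are at least one, and they are moderate by Jensen's inequality. Hence $B=\sup_tE\,Y_t^{4/(1-\theta)}$ lies in $[1,\kappa^c]$. Put $a_t=E\int f_t^4d\lambda_t$. Hölder's inequality over the prior and (6.1) give
$$a_{t+1}\le a_t^\theta B^{1-\theta}.$$
Since $a_0=1$, induction yields $a_t\le B$, which is (3.1). Finally,

$$E|Y(x_t)|^j=E\int f_t|Y|^jd\lambda_t\le\Big(E\int f_t^2d\lambda_t\Big)^{1/2}\sup_x\big(E|Y(x)|^{2j}\big)^{1/2}.\qquad\blacksquare$$

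**Proof of Lemma 3.2:** By Lemma 3.1, $\max_a|u(s_t,a)|$ is moderate along the optimal path from any initial state. Averaging over exogenous paths, and over $t$ with weights $(1-\beta)\beta^t$, shows that $V(s)/H$ is moderate. By (3.2), so is $D/H$.

In the uniform case it suffices, by (3.2), to show that $V(x,z)-V(x',z)$ is moderate. Fix an exogenous path starting at $z$, and define
$$B_t(x)=\max_a\int p(y|x,z_t,a)^{-2}dy,\qquad C_t(y')=\int\max_ap(y'|y,z_t,a)^{-2}dy.$$
Both families are moderate. Write $p_t(y|x)$ for the transition density under $\alpha$ at time $t$. By the inequalities of Jensen and Cauchy–Schwarz, the two-step density satisfies

$$\int p_t(y|x)\,p_{t+1}(y'|y)\,dy\ge\big[B_t(x)\,C_{t+1}(y')\big]^{-1/2}.\tag{6.2}$$

Given $G$, run two optimal chains $x_t$ and $x_t'$ from $x$ and $x'$. At each even time, couple their states two periods ahead maximally, and fill in the intermediate states from their conditional laws. Let $T$ be the first even time at which the chains agree, and let them move together afterwards. By (6.2) and Jensen's inequality, an attempt begun at time $t$ succeeds with conditional probability at least $1/Y_t$, where
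$$Y_t=\Big[\big(B_t(x_t)+B_t(x_t')\big)\int C_{t+1}(y')\,dy'\Big]^{1/2}.$$
Each chain separately has the law considered in Lemma 3.1, so $Y_t$ is moderate. For every $n\ge1$ and $j\ge1$,

$$\Pr\{T>2n\}\le(1-n^{-1/2})^n+\sum_{i<n}\Pr\{Y_{2i}>n^{1/2}\}\le e^{-\sqrt n}+\kappa^{jc(j)}n^{1-j/2}.\tag{6.3}$$

Thus $T$ is moderate. The discounted utilities of the two chains differ by at most $\sum_tI\{T>t\}(|u_t|+|u_t'|)$, where $u_t$ and $u'_t$ are their utilities at time $t$. The $L^j$ norm of this sum is at most
$$\sum_t\Pr\{T>t\}^{1/(2j)}\,\big\||u_t|+|u_t'|\big\|_{2j}.$$
Since $\Pr\{T>t\}\le E\{T^{4j}\}(t+1)^{-4j}$, the sum is moderate. Taking its conditional expectation given $G$ and averaging over the exogenous path proves the claim. $\blacksquare$

**Proof of Lemma 3.3:** Fix a measurable stationary rule $\pi$. Its transition operator $P_\pi$ is differentiable in $G$ in operator norm. Hence so is its value $V_\pi=(I-\beta P_\pi)^{-1}u_\pi$, and
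$$\dot V_\pi=(I-\beta P_\pi)^{-1}(\dot u_\pi+\beta\dot P_\pi V_\pi).$$
In direction $h$, formula (2.2) gives
$$\dot p(y|s,a)=p(y|s,a)\Big[h(s,a,y)-\int h(s,a,y')\,p(y'|s,a)\,\lambda(dy'|x)\Big].$$
Let $D_\pi$ be (3.2) with $V_\pi$ in place of $V$. Then

$$\dot V_\pi(s_0)=E_\pi\sum_{t\ge0}\beta^t\Big[h(s_t,a_t)+\beta\int h(s_t,a_t,y)\,p(y|s_t,a_t)\,D_\pi(s_t,a_t,y)\,\lambda(dy|x_t)\Big].\tag{6.4}$$

This is at most $(H+2H^2\sup|G|)\sup|h|$ in absolute value, uniformly in $\pi$. So $F(G_\theta)$, the maximum of $V_\pi(s_0)$ over $\pi$, is Lipschitz in $\theta$.

At a point $\theta$ of differentiability, take $\pi$ to be the optimal rule $\alpha$ for $G_\theta$. The difference $F-V_\pi(s_0)$ is nonnegative along the path and vanishes at $\theta$. At an interior point the two derivatives therefore agree, and (6.4) becomes (3.5).

For (3.6), draw $t$ with probabilities $(1-\beta)\beta^t$, and draw the path from $\lambda$ and $q$. With $G$ fixed, $f(s)$ is the conditional expectation of $f_t(x_t)$ given $s_t=s$. Jensen's inequality and (3.1) give $E\int f^4d\nu\le\kappa^c$. Moreover,
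$$\int\psi_G^2\,d\mu\le H^2\int f^2Y\,d\nu,\qquad Y(s)=1+\max_a\int p(y|s,a)^2D(s,a,y)^2\lambda(dy|x).$$
By Lemma 3.2, $(H/H_*)^2Y(s)$ is moderate. The Cauchy–Schwarz inequality gives (3.6). $\blacksquare$

**Proof of Theorem 3.1:** Let $\Pi$ be the projection of $\ell^2$ onto the orthogonal complement of the vectors $g(\tau_i)$. The covariance of $R$ is $\langle\Pi g(\tau),\Pi g(\tau')\rangle$. For a fixed $\psi\in L^2(\mu)$,
$$E\Big(\int\psi R\,d\mu\Big)^2=\Big\|\Pi\int\psi g\,d\mu\Big\|^2=\sup_{v=\Pi v,\ \|v\|\le1}\Big(\int\psi\,\langle v,g\rangle\,d\mu\Big)^2.$$
Each function $\langle v,g\rangle$ in this supremum lies in the unit ball of $\mathcal H$ and vanishes at all the $\tau_i$. By (3.8), its $L^2(\mu)$ norm is at most $\eta$. Hence

$$E\Big(\int\psi R\,d\mu\Big)^2\le\eta^2\int\psi^2d\mu.\tag{6.5}$$

Now put $G_\theta=\hat G+R\cos\theta+R'\sin\theta$ for $0\le\theta\le\pi/2$. This path runs from $G$ to $\tilde G$. Rotation preserves the law of the independent Gaussian pair $(R,R')$, which is also independent of $\hat G$. So for each $\theta$ the pair $(G_\theta,\dot G_\theta)$ has the law of $(G,R')$. By (3.5) and Minkowski's inequality,
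$$\|F(\tilde G)-F(G)\|_2\le\frac\pi2\,\Big\|\int\psi_GR'\,d\mu\Big\|_2.$$
Condition on $G$, apply (6.5) to $R'$, and then use (3.6). $\blacksquare$

**Proof of Theorem 4.1:** The values $G(\tau_i)$ require at most $2c_0n$ evaluations of $u$ and $p$. Since $R'$ is independent of $G$, Fubini's theorem provides a realization of $R'$ for which (3.9) holds with the expectation taken over $G$ alone. Letting $\eta\downarrow\delta_n$ proves (4.1), and (3.7) then gives (4.2). For a fixed prior the $\gamma_k$ are summable, so $\delta_n=o(n^{-1/2})$. $\blacksquare$

**Proof of Theorem 4.2:** At first let $R'$ be random, and let $x_1,\dots,x_N$ be independent uniform points, independent of $(G,R')$. By the choice of $n$ and Theorem 3.1, we can choose the sites so that $\|F(\tilde G)-F(G)\|_2\le\epsilon/3$. Also $n\le\kappa^c(H/\epsilon)^2$.

In the rest of the proof, $u,p,V,D$ refer to $\tilde G$, which has the prior law. The error of the grid average of $V$ at $(x_i,a)$ is

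$$\Delta_{ia}=\frac{N^{-1}\sum_{j=1}^Np(x_j|x_i,a)\,D(x_i,a,x_j)}{N^{-1}\sum_{j=1}^Np(x_j|x_i,a)}.\tag{6.6}$$

The reciprocal of the denominator is at most $N^{-1}\sum_j1/p(x_j|x_i,a)$, which is moderate. Every summand in the numerator is moderate by Lemma 3.2, including the one with $j=i$. Given $\tilde G$ and $x_i$, the summands with $j\ne i$ are independent and have mean zero. The Marcinkiewicz–Zygmund inequality therefore shows that $\sqrt N\Delta_{ia}$ is moderate. Using tenth moments,

$$\Big\|\max_{i,a}|\Delta_{ia}|\Big\|_2\le\big((N+1)|A|\big)^{1/10}\kappa^cN^{-1/2}\le\kappa^cN^{-2/5}.\tag{6.7}$$

The grid operator is a contraction of modulus $\beta$. Its fixed point therefore differs from $V$ on the grid by at most $H\max_{i,a}|\Delta_{ia}|$. This error is at most $\epsilon/3$ in $L^2$ for $N=\lceil\kappa^c(H/\epsilon)^{5/2}\rceil$.

After $k$ iterations from zero, the remaining error is at most $\beta^kH\max_{i,a}|u(x_i,a)|$. Its $L^2$ norm is at most $\beta^kH\kappa^c\sqrt N$, which is at most $\epsilon/3$ for $k=\lceil cH\log(\kappa H/\epsilon)\rceil$.

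The total error is thus at most $\epsilon$. By Fubini's theorem this remains true for some fixed grid and some fixed $R'$. Each number in step 2 is then a fixed affine function of the $c_0n$ observations. The operation count is $O(|A|N^2(n+k))$, which is at most $\kappa^c(H/\epsilon)^7$. $\blacksquare$

**Proof of Lemma 4.1:** Let $\bar u=|A|^{-1}\sum_au(\cdot,a)$. Reveal to the algorithm the density $p$ and all the differences $u(\cdot,a)-\bar u$. These are independent of $\bar u$, and the remaining information consists of at most $n$ values of $\bar u$.

The conditional law of a Gaussian field given adaptively chosen values is the same as if the points had been fixed in advance, because each point is determined by the earlier observations. Take the function $\phi$ for the realized points. Conditionally on all the information we may write
$$\bar u=\bar u^\circ+|A|^{-1/2}\xi\phi,$$
where $\xi$ is standard normal and independent of $\bar u^\circ$.

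The value of every decision rule is affine in $\xi$. Since $\phi\ge0$ and the density of $x_t$ is at least $\inf p$ for $t\ge1$, the slope is at least
$$\Lambda=\beta H|A|^{-1/2}(\inf p)\,\Delta.$$
The optimal value therefore satisfies $|F(\xi)-F(\xi')|\ge\Lambda|\xi-\xi'|$. Taking $\xi'$ to be an independent copy of $\xi$ shows that the conditional variance of $F$ is at least $\Lambda^2$. Averaging gives (4.3). $\blacksquare$

**Proof of Theorem 4.3:** For a sheet in $d'$ variables, the covariance eigenvalues are $O\big(k^{-2r-2}(\log k)^{(d'-1)(2r+2)}\big)$ (Papageorgiou and Wasilkowski (1990)).

The nonzero $\gamma_k$ are the nonzero eigenvalues of the operator $\int g\otimes g\,d\mu$ on $\ell^2$. The measure $\nu$ is at most the sum of Lebesgue measure and a unit mass at $s_0$. So this operator is dominated by a sum of $4|A|$ positive operators. Each has rank at most one, or has eigenvalues bounded by those of a sheet in $d$ or $2d$ variables. Projecting out the first $n$ eigenvectors of each shows that
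$$\sum_{k>4|A|n}\gamma_k=O\big(n^{-2r-1}(\log n)^{(2d-1)(2r+2)}\big).$$
Now (4.1) gives the upper bound for large $n$. For the remaining $n$ use $e(n)\le\|V(s_0)\|_2\le\kappa^cH$.

For the lower bound, divide the range of the first coordinate into $2n$ equal intervals. At least $n$ of their interiors contain no first coordinate of an observed point. On each of $n$ such intervals place a rescaled copy of a fixed smooth nonnegative bump of height one, supported in the interior. Multiply the sum by $\prod_{i\ge2}(x^i)^{r+1}$.

By (4.4), the norm of this function in $\mathcal H_u$ is the $L^2$ norm of its mixed derivative of order $r+1$ in every variable, which is $O(n^{r+1})$. Its integral is a positive constant. After normalization, Lemma 4.1 applies with $\Delta$ of order $n^{-r-1}$. Finally $\|\inf p\|_2>0$, since $G$ is bounded with probability one. Both arguments also apply when $p\equiv1$. $\blacksquare$

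**Proof of Theorem 4.4:** Let $M=\max_au(\cdot,a)$, let $Q$ be the measure with mass $w_j$ at $x_j$, and put $\omega=Q-\lambda$. Solving the two fixed point equations gives $V=M+\beta H\int M\,d\lambda$ and $V_N=M+\beta H\int M\,dQ$. The error is therefore $\beta H\int M\,d\omega$.

We have $M=(Y'+|Y|)/\sqrt2$, where $Y'$ and $Y$ are the sum and the difference of the two utilities, each divided by $\sqrt2$. These are independent copies of the centered field. Hence
$$E\Big(\int M\,d\omega\Big)^2\ge\tfrac12E\Big(\int|Y|\,d\omega\Big)^2.$$
The formula for absolute moments of a normal pair is
$$E|Y(x)Y(y)|=\tfrac2\pi v(x)v(y)\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)=\tfrac2\pi v(x)v(y)\sum_{k\ge0}a_k\rho^{2k}.$$
Here $a_0=1$, and integrating the series for $\arcsin$ gives
$$a_k=\binom{2k-2}{k-1}\frac{4^{1-k}}{2k(2k-1)}\ge\frac1{8k^{5/2}}\qquad(k\ge1).$$
The kernels $v(x)v(y)\rho^{2k}$ are positive semidefinite, so they define seminorms $|\cdot|_k$ on signed measures. Points with $v=0$ contribute nothing and can be ignored. We obtain

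$$E\Big(\int M\,d\omega\Big)^2\ge\frac1\pi\sum_{k\ge0}a_k|\omega|_k^2.\tag{6.8}$$

Put $\bar w=\sum_jw_jv(x_j)$. Then $|\omega|_0=|\bar w-\bar v|$. If $\bar w<\bar v/2$, the term $k=0$ already proves (4.8).

Suppose that $\bar w\ge\bar v/2$. For a given $k\ge1$, choose unit vectors $e_j\in R^N$ with $\langle e_i,e_j\rangle=\rho(x_i,x_j)^k$, and form the symmetric matrix $\Sigma=\sum_jw_jv(x_j)e_je_j^{\top}$. Then
$$|Q|_k^2=\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/N=\bar w^2/N,$$
which is Vybíral's inequality. On the other hand, $J_k$ is nonincreasing, so $|\lambda|_k=\bar v\sqrt{J_k}\le\bar v/(4\sqrt N)$ for $k\ge L$. The triangle inequality gives $|\omega|_k\ge\bar v/(4\sqrt N)$ for these $k$.

Since $\sum_{k\ge L}a_k\ge L^{-3/2}/12$, the right side of (6.8) is at least $\bar v^2/(192\pi NL^{3/2})$. As $192\pi<25^2$, (4.8) follows. $\blacksquare$

**Proof of Corollary to Theorem 4.4:** Both $v$ and $\rho$ are products over coordinates. So $J_k$ is the $d$-th power of its value in one dimension. Let $0<x\le y\le1$.

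If $r=0$, then $\rho^2=x/y\le e^{-(y-x)}$. The one dimensional value of $J_k$ is $O(1/k)$, and we may take $L=O(N^{1/d})$.

If $r\ge1$, put $t=x/y$. By self-similarity,
$$1-\rho^2=\min_h\operatorname{var}\big(W(1)-hW(t)\big)\big/\operatorname{var}W(1).$$
Now $W(1)$ equals $\sum_{i\le r}W^{(i)}(t)(1-t)^i/i!$ plus a term independent of the past at time $t$. For $t\le1/2$, the variance of the independent term is bounded below. For $t\in[1/2,1]$, the covariance matrix of $(W(t),\dots,W^{(r)}(t))$ is uniformly positive definite, and the coefficient of $W'(t)$ is $1-t$ whatever $h$ is. In both cases
$$1-\rho^2\ge C_r(1-t)^2\ge C_r(y-x)^2$$
for some $C_r>0$. The one dimensional value of $J_k$ is thus $O(k^{-1/2})$, and we may take $L=O(N^{2/d})$. Substitution in (4.8) gives (4.9). $\blacksquare$

**Proof of Theorem 4.5:** Choose a prime $P\in[8\ell,16\ell]$, and let $A$ be the field with $P$ elements. The exogenous state is a string of at most $\ell$ nonzero field elements, initially empty. Each period a uniformly chosen nonzero element is appended. A string of length $\ell$, called a leaf, is followed by an absorbing state with zero utility.

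Divide $X=[0,1]$ into $P^2$ equal cells, labeled by pairs $(h,k)$ of field elements. Each nonabsorbing state carries a *claim*. The claim is $0$ if $z$ is empty. It is $h+ki$ if $x$ lies in cell $(h,k)$ and $z$ ends in $i$. Under action $a$, the next $x$ is uniform on the cell $(\text{claim},a)$ with probability $1-P^{-2}$, and uniform on $X$ otherwise. In the absorbing state put $p\equiv1$. Thus $P^{-2}\le p\le P^2$.

Attach an independent uniform field element $k(z)$ to each string. Define *secrets* by
$$\theta(\emptyset)\in\{0,1\},\qquad\theta(zi)=\theta(z)+k(z)\,i.$$
Utility is one if $z$ is a leaf and the claim equals $\theta(z)$, and it is zero otherwise.

If $\theta(\emptyset)=0$, the choice $a=k(z)$ keeps the claim correct unless $x$ is redrawn from all of $X$. Hence
$$V(s_0)\ge\beta^\ell(1-\ell/P^2)\ge\tfrac{63}{64}\beta^\ell.$$
If $\theta(\emptyset)=1$, the initial claim is false. Two lines with different intercepts agree at no more than one point. So under any action a false claim becomes correct with probability at most $1/(P-1)+P^{-2}\le2/P$ per period. Hence $V(s_0)\le\beta^\ell/4$. Since $\beta^\ell\ge1/2$, the gap between the two bounds exceeds $1/3$.

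We claim that the joint law of the secrets at any fixed set of fewer than $2^\ell$ leaves is the same for every value of the root secret in the field. This is trivial at depth zero. At depth $\ell$, at most one child of the root has $2^{\ell-1}$ or more of the chosen leaves below it. The secret of that child is uniform, whatever the root secret is. Given the children's secrets, the subtrees are independent. By induction, the chosen leaves in each of the other subtrees have a law that does not depend on that subtree's secret. This proves the claim.

An evaluation of $u$ reveals at most the secret of one leaf. Give the algorithm that secret, and fix its random seed. The probability of any transcript is then the probability that a fixed set of fewer than $2^\ell$ leaves has prescribed secrets. So the output has the same law for both values of $\theta(\emptyset)$. The two mean absolute errors must add up to more than $1/3$, which proves (i).

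For (ii), apply (4.2) in the uniform case with $m(s,a,y)=\log p(y|s,a)$, $K=P^2$, $|A|=P$, $\sigma=1$ and $H=2\ell$. $\blacksquare$
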